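\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Js}{J_{\mathrm{soc}}}
\newcommand{\Jo}{J_{\mathrm{opt}}}
\newcommand{\Jb}{J_{\mathrm{ban}}}

\begin{document}

\title{How Much Can Commanded Vehicles Gain over a Ban on Bypassing? Sharp Bounds in a Macroscopic Model of Traffic Diverges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the diverge model of Mehr, Li and Horowitz, the socially optimal amount of bypassing often lies strictly between zero and the selfish amount, which suggests commanding the lane choices of autonomous vehicles. We ask how much this can gain over simply banning or permitting bypassing at each exit, when the demand is known and bans are obeyed. Always banning and always permitting can each be worse than the optimum by an unbounded factor. Nevertheless, we prove that at a diverge with two exits, no lane assignment saves more than $4.90\%$ of the social cost of the best choice of bans, whatever the demands and cost coefficients. We determine the exact worst-case saving when a fraction $\alpha$ of the demand for each exit is commanded. It is at most $\alpha^3/4$ if commands replace bans, and it is asymptotic to $\alpha$ for small $\alpha$ if commanded vehicles are exempted from a ban. We also extend the model to any number of exits and show that the supremum of the saving under full control is an explicit algebraic number, $19.004\ldots\%$. The upper bound holds at every equilibrium under the chosen bans and needs no uniqueness assumption. The matching examples have many exits and allow vehicles to cut across several lanes.
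\end{abstract}

\section{Introduction}\label{sec:intro}

A driver who passes a queue and cuts in just before an exit makes use of a less crowded lane, but also disturbs the lane being entered. Mehr, Li and Horowitz~\cite{MLH18} captured both effects in a Wardrop model of a diverge with two exits (see also~\cite{MLH21}). They observed numerically that the social optimum often has less bypassing than the equilibrium but more than none, and they examined how a central authority could reduce the social cost by commanding autonomous vehicles. An authority also has a much simpler instrument: it can forbid cutting in at an exit, for instance with an enforced solid line. It is natural to measure the value of commanding vehicles against this instrument. The work related to this comparison falls into two groups: 1) control of a fraction of the vehicles, and 2) removal of options from all vehicles.

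In the first group, Stackelberg routing was analyzed for parallel links in~\cite{R04} and for mixed autonomy networks with affine delays in~\cite{KM22}. The least controlled fraction that produces any improvement on parallel links was studied in~\cite{SW09}. The diverge model was extended to bifurcating lanes in~\cite{LMH19}. Recently, a Stackelberg model of weaving ramps was analyzed in~\cite{WHL26}, where the social cost was shown to have plateaus as a function of the penetration rate. In these works, the controlled outcome is compared with the unregulated equilibrium or with the optimum.

In the second group, choosing the best subnetwork for selfish users was shown to be hard to approximate in~\cite{R06}. The question closest to ours is that of~\cite{CDR06}, where taxes were compared with the best removal of edges. For separable affine delays, removing edges does not improve the worst-case ratio $4/3$ of~\cite{RT02}, as Pigou's two-link example shows. Efficiency bounds for nonlinear asymmetric costs were given in~\cite{P07}, but they depend on parameters of the cost functions. For bypassing, such a dependence cannot be avoided, because the price of anarchy is unbounded (Example~\ref{ex:extremes}).

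In this paper, we show that bans chosen for the given demand reduce this unbounded ratio to a small absolute constant, and we determine the constant. For any number of exits, some set of bans keeps every equilibrium within a factor $\rho=1.2346\ldots$ of the optimum (Theorem~\ref{th:upper}). This factor is the best possible when the number of exits and the lanes available for bypassing are unrestricted (Theorem~\ref{th:lower}). For the two-exit model of~\cite{MLH18}, the best factor is $1.0514\ldots$, and we find the exact worst-case gain from commanding any fraction $\alpha$ of the demand for each exit (Theorem~\ref{th:two}). When commands replace bans and $\alpha\le0.81$, this gain is
\[
\alpha(1-\alpha)\left(1-\sqrt{1-\alpha}\right)^2 ,
\]
which is about $0.34\%$ at $\alpha=1/4$ and $2.14\%$ at $\alpha=1/2$. We are not aware of an earlier bound of this kind for a lane choice model. As in~\cite{MLH18}, autonomous vehicles differ from regular ones only in that they obey commands, so benefits such as shorter headways are outside our scope.

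Our proofs use two known ideas. The first is that selfish routing is optimal when delays are proportional to flows~\cite{DS69,RT02}. The second is randomized rounding with a pessimistic estimator~\cite{RT87,Ra88}. The estimator, the rounding inequality and the extremal diverges are specific to the bypassing model.

The paper proceeds as follows. Section~\ref{sec:model} defines the model and the two instruments, and Section~\ref{sec:eq} gives the equilibrium properties that we need. Section~\ref{sec:opt} compares bans with the social optimum for any number of exits. Section~\ref{sec:mixed} treats two exits with mixed autonomy, and Section~\ref{sec:concl} concludes.

\section{The Model}\label{sec:model}

Let $I$ be a finite set of exit links, where exit $i$ is fed by lane $i$. The vehicles bound for exit $i$ form \emph{class} $i$. Their demand is $f_i\ge0$, and the total demand is positive. A vehicle of class $i$ is either \emph{steadfast} and stays on lane $i$, or it \emph{bypasses} on a lane $j$ in a given set $N_i\subseteq I\setminus\{i\}$ and cuts in near the diverge. We call these choices the \emph{options} of the class, and denote their flows by $x_i^s$ and $x_{ij}$. We put $x_{ij}=0$ for $j\notin N_i$. A nonnegative flow vector $\x$ is \emph{feasible} if
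\[
x_i^s+x_i^b=f_i\quad\forall i\in I,\qquad\text{where } x_i^b=\sum_{j}x_{ij}.
\]
The load of lane $j$ is $L_j(\x)=x_j^s+\sum_i x_{ij}$. Given constants $C_i^t,C_i^c>0$ and $\gamma_{ij}\ge1$, let
\[
T_i(u)=C_i^t+C_i^c\,u,\qquad g_{ij}=(\gamma_{ij}-1)C_j^t .
\]
The costs of the steadfast and bypassing options are
\begin{equation}\label{eq:costs}
J_i^s(\x)=T_i(x_i^b)\,L_i(\x),\qquad J_{ij}^b(\x)=J_j^s(\x)+g_{ij}x_{ij}.
\end{equation}
Thus, cutting in at exit $i$ slows everyone on lane $i$, and a bypassing vehicle pays the cost of the lane it travels on plus a discomfort cost. Summing over all vehicles gives the social cost
\begin{equation}\label{eq:soc}
\Js(\x)=\sum_{i}T_i(x_i^b)\,L_i(\x)^2+\sum_{i}\sum_{j\in N_i}g_{ij}x_{ij}^2 .
\end{equation}
We write $G$ for a diverge with all of its data, and $\Jo$ for its least social cost.

\begin{example}\label{ex:two}
Let $I=\{1,2\}$, $N_1=\{2\}$ and $N_2=\{1\}$. For $j\ne i$, write $\gamma_i=\gamma_{ij}$ and $J_i^b=J_{ij}^b$. Then~\eqref{eq:costs} becomes
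\[
J_i^s=(C_i^t+C_i^cx_i^b)(x_i^s+x_j^b),\qquad
J_i^b=C_j^t(x_j^s+\gamma_ix_i^b)+C_j^cx_j^b(x_j^s+x_i^b).
\]
This is exactly the model of~\cite{MLH18}. We call it a \emph{two-exit diverge}.
\end{example}

\begin{remark}\label{rem:scale}
Multiplying all demands and flows by $d>0$ and dividing every $C_i^c$ by $d$ multiplies all costs in~\eqref{eq:costs} by $d$. Since we only study ratios of social costs, we may normalize the demand in any convenient way.
\end{remark}

The authority can ban bypassing at a set $B$ of exits, and it can command a fraction $\alpha$ of each class. The next definition covers both instruments.

\begin{definition}\label{def:eq}
Let $B\subseteq I$ and $0\le\alpha\le1$. A feasible flow is a \emph{$(B,\alpha)$-equilibrium} if, in each class $i$, a flow of at least $(1-\alpha)f_i$ is steadfast when $i\in B$, and uses cheapest options of the class when $i\notin B$. A $(B,0)$-equilibrium is called a \emph{$B$-equilibrium}.
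\end{definition}

The $\emptyset$-equilibria are the usual Wardrop equilibria~\cite{W52}. The $(\emptyset,\alpha)$-equilibria are the outcomes that can be induced by commanding at most a fraction $\alpha$ of each class, and they include those considered in~\cite{MLH18}. When $B\neq\emptyset$ and $\alpha>0$, commanded vehicles are exempt from the bans.

\begin{definition}\label{def:values}
The cost guaranteed by the best choice of bans is
\[
\Jb=\min_{B\subseteq I}\ \max\{\Js(\x):\x\text{ is a $B$-equilibrium}\}.
\]
We let $J_\alpha$ be the infimum of $\Js$ over the $(\emptyset,\alpha)$-equilibria, and $J_\alpha^+$ be its infimum over the $(B,\alpha)$-equilibria for all $B\subseteq I$.
\end{definition}

Note that $J_\alpha=J_\alpha^+=\Jo$ when $\alpha=1$. Bans are judged by their worst equilibrium and commands by their best, so our upper bounds on the gain from commands hold however equilibria are selected.

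\begin{example}\label{ex:extremes}
Neither fixed policy has a bounded ratio to the optimum. Consider a two-exit diverge with $f_1=1$, $f_2=0$ and $\gamma_1=1$. If $C_1^t=1$ and $C_2^t=\epsilon$, a ban costs $1$, whereas letting everyone bypass costs $\epsilon$. If instead $C_1^t=\epsilon$, $C_1^c=2$ and $C_2^t=1$, a ban costs $\epsilon$. Without the ban, $J_1^s=(\epsilon+2x_1^b)(1-x_1^b)$ exceeds $J_1^b=x_1^b$ whenever $x_1^b\le1/2$. Hence, at equilibrium, $x_1^b>1/2$ and every vehicle pays more than $1/2$.
\end{example}

\section{Equilibrium Properties}\label{sec:eq}

\subsection{Equilibrium Existence}

Let $X_B$ be the polytope of feasible flows with $x_i^b=0$ for all $i\in B$, and let $\mathbf J(\x)$ be the vector of the costs~\eqref{eq:costs}. A flow $\x\in X_B$ is a $B$-equilibrium if and only if
\begin{equation}\label{eq:vi}
\mathbf J(\x)\cdot(\y-\x)\ge0\qquad\forall\,\y\in X_B .
\end{equation}
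A variational inequality with a continuous map on a nonempty compact convex subset of Euclidean space has a solution~\cite{HS66}. The solution set is closed, so $\Jb$ is well defined.

\subsection{Optimality for Frozen Coefficients}

For a vector $\w$ of positive weights, define the convex quadratic function
\[
Q_{\w}(\y)=\sum_i w_iL_i(\y)^2+\sum_i\sum_{j\in N_i}g_{ij}y_{ij}^2 .
\]
Once the coefficients $T_i(x_i^b)$ are held fixed, delays are proportional to flows, and the classical observation of~\cite{DS69,RT02} applies.

\begin{proposition}\label{pr:frozen}
Let $\x$ be a $B$-equilibrium, and let $w_i\ge T_i(x_i^b)$ for all $i\in I$. Then $\Js(\x)\le Q_{\w}(\y)$ for every $\y\in X_B$.
\end{proposition}

\begin{proof}
Since $Q_{\w}$ is nondecreasing in $\w$, we may assume that $w_i=T_i(x_i^b)$. Then $Q_{\w}(\x)=\Js(\x)$ and $\nabla Q_{\w}(\x)=2\mathbf J(\x)$. The claim follows from convexity and~\eqref{eq:vi}.
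\end{proof}

\section{Bans and Socially Optimal Lane Choice}\label{sec:opt}

For $u\in[0,1]$, let
\[
\sigma(u)=u+\sqrt u\,(1-u),\qquad \Delta(u)=2u(1-u)(1-\sqrt u).
\]
Expanding these expressions gives
\begin{equation}\label{eq:Delta}
1-\Delta(u)=(1-u)^2+u^2+2(1-u)u^{3/2}=(1-u)^3+\sigma(u)^2 .
\end{equation}
By the Cauchy--Schwarz inequality, for $0<e<1$,
\begin{equation}\label{eq:cs}
\frac{u(1-u)^2}{1-e}+\frac{u^2}{e}\ \ge\ \sigma(u)^2 .
\end{equation}
For $0<u<1$, equality holds at $e=u/\sigma(u)$, which lies in $(u,1)$.

With $s=\sqrt u$, we have $\Delta=2s^2(1-s)^2(1+s)$, whose derivative on $(0,1)$ has the sign of $2-s-5s^2$. Hence, $\Delta$ is largest at $s=(\sqrt{41}-1)/10$. We set
\[
\Delta_*=\max_{[0,1]}\Delta=0.19004\ldots,\qquad \rho=\frac1{1-\Delta_*}=1.2346\ldots.
\]
Since $\rho<5/4$ and $\Delta_*>0.19>5/27$, we have
\begin{equation}\label{eq:num}
\frac{4\rho}{27}<\Delta_*=\frac{\rho-1}{\rho}.
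\end{equation}

\subsection{Choosing the Bans}

If exit $i$ is left open, its coefficient $T_i(x_i^b)$ is at most $T_i(f_i)$, whatever the drivers do. If bypassing is banned there, the coefficient is $T_i(0)$. We will round a given flow to these two alternatives, one class at a time. The load of a lane will be accounted for by the quadratic form
\[
H(Y,U)=Y^2+2\rho\,YU+\rho\,U^2,
\]
where $Y$ is the load that has already been rounded and $U$ is the rest.

The next proposition is the rounding step for a class of unit demand. A fraction $u$ of the class bypasses, and its lane carries a flow $r$ of other classes. The exit will be left open with probability $\pi$, in which case a flow $z$ bypasses.

\begin{proposition}\label{pr:round}
Let $0<u<1$ and $r\ge0$, and put $a=1-u$, $R=1+r$ and $K=H(r,a)$. There exist $\pi,z\in[0,1]$ such that
\begin{equation}\label{eq:four}
\pi z\le u,\qquad \pi z^2\le\rho u^2,\qquad (1-\pi)R^2\le aK,\qquad \pi(R-z)^2\le uK .
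\end{equation}
\end{proposition}

\begin{proof}
If $aK\ge R^2$, take $\pi=z=0$. Otherwise, let
\[
\pi=1-\frac{aK}{R^2},\qquad z=\min\left\{1,\ u\sqrt{\rho/\pi},\ u/\pi\right\}.
\]
The first three inequalities in~\eqref{eq:four} hold by construction, and
\begin{equation}\label{eq:piR}
\pi R^2=R^2-K+uK .
\end{equation}
For the fourth inequality, we consider which term attains the minimum. We repeatedly use the bound $v^2(k-v)\le4k^3/27$ for $v,k\ge0$.

\begin{itemize}
\item Case A: $z=1$. Then $\pi\le u$, so $\pi(R-z)^2=\pi r^2\le uK$.

\item Case B: $z=u\sqrt{\rho/\pi}$. Since $z\le R$, we must show that $\sqrt\pi R\le\sqrt{uK}+u\sqrt\rho$. After squaring and using~\eqref{eq:piR}, this reads
\[
R^2-K\le 2u^{3/2}\sqrt{\rho K}+\rho u^2 .
\]
We have $R^2-K=1+2r-2\rho ra-\rho a^2$ and $\sqrt K\ge r+\sqrt\rho\,a$. It therefore suffices to prove that
\[
1+2r\ \le\ \rho\left(a^2+u^2+2au^{3/2}\right)+2r\left(\rho a+\sqrt\rho\,u^{3/2}\right).
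\]
By~\eqref{eq:Delta}, the first term on the right equals $\rho(1-\Delta(u))\ge1$. For the second, put $v=\sqrt{u/\rho}$. Then, by~\eqref{eq:num},
\[
\rho a+\sqrt\rho\,u^{3/2}=\rho-\rho^2v^2(1-v)\ge\rho-\frac{4\rho^2}{27}\ge1 .
\]

\item Case C: $z=u/\pi$. Then $u/\pi\le u\sqrt{\rho/\pi}$, so $\pi\ge1/\rho$. By~\eqref{eq:piR}, the required inequality is $R^2-K\le2uR-u^2/\pi$, that is,
\[
\frac{u^2(1-\pi)}{\pi}\le K-(r+a)^2=(\rho-1)\,a\,(2r+a).
\]
Substituting $1-\pi=aK/R^2$ turns this into $u^2K\le(\rho-1)\pi R^2(2r+a)$. Now, $K\le(2r+a)(r/2+\rho a)$ and $(\rho-1)\pi\ge\Delta_*$. Thus, it suffices to show that
\[
u^2\left(r/2+\rho a\right)\le\Delta_*(1+r)^2 .
\]
If $r\le1$, the left side is at most
\[
\rho u^2\left(1+\frac r2-u\right)\le\frac{4\rho}{27}\left(1+\frac r2\right)^3\le\Delta_*(1+r)^2 .
\]
If $r\ge1$, it is at most $r/2+4\rho/27\le\Delta_*(3r+1)\le\Delta_*(1+r)^2$. \qedhere
\end{itemize}
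\end{proof}

We can now state and prove the bound for any number of exits.

\begin{theorem}\label{th:upper}
For every diverge $G$ and every feasible flow $\x$, there is a set $B\subseteq I$ such that every $B$-equilibrium has social cost at most $\rho\,\Js(\x)$. In particular, $\Jb\le\rho\,\Jo$, or equivalently, $1-\Jo/\Jb\le\Delta_*$.
\end{theorem}

\begin{proof}
Suppose that the pairs $(i,j)$ with $x_{ij}>0$ contain a directed cycle. Subtract the smallest flow on the cycle from every bypassing flow on it, and add that amount to the steadfast flow of every class on it. No load changes, so~\eqref{eq:soc} does not increase. By repeating this and relabeling the exits as $1,\dots,n$, we may assume that $x_{ij}>0$ only if $i<j$.

We process the classes in increasing order, and construct a set $B$, weights $\w$, multipliers $Z_i\ge0$ and a flow $\y\in X_B$ given by
\[
y_{ij}=Z_ix_{ij},\qquad y_i^s=f_i-Z_ix_i^b .
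\]
For class $i$, we make one of two decisions. To \emph{ban} is to put $i$ in $B$ and set $w_i=T_i(0)$ and $Z_i=0$. To \emph{permit} is to leave $i$ out of $B$, set $w_i=T_i(f_i)$, and choose $Z_i$ with $Z_ix_i^b\le f_i$.

Let $D_j=\sum_{k\in N_j}g_{jk}x_{jk}^2$. Just before class $i$ is processed, define for $j\ge i$
\[
Y_j=\sum_{k<i}y_{kj},\qquad U_j=x_j^s+\sum_{k\ge i}x_{kj},
\]
and let
\[
\Phi_i=\sum_{j<i}\Big(w_jL_j(\y)^2+Z_j^2D_j\Big)+\sum_{j\ge i}\Big(T_j(x_j^b)H(Y_j,U_j)+\rho D_j\Big).
\]
This quantity is determined by the earlier decisions, since $L_j(\y)$ involves only classes $1,\dots,j$. Moreover, $\Phi_1=\rho\Js(\x)$ and $\Phi_{n+1}=Q_{\w}(\y)$. We will show that some decision for class $i$ gives $\Phi_{i+1}\le\Phi_i$.

Note that $U_i=x_i^s$. We first find a random decision that satisfies
\begin{equation}\label{eq:moments}
\E Z_i\le1,\qquad \E Z_i^2\le\rho,\qquad \E\big[w_iL_i(\y)^2\big]\le T_i(x_i^b)\,H(Y_i,x_i^s).
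\end{equation}
If $x_i^b=0$, we ban. If $x_i^b=f_i>0$, we permit with $Z_i=1$. In both cases,~\eqref{eq:moments} holds because $(Y+U)^2\le H(Y,U)$ for $Y,U\ge0$. Otherwise, apply Proposition~\ref{pr:round} with $u=x_i^b/f_i$ and $r=Y_i/f_i$. We ban with probability $1-\pi$, and we permit with $Z_i=z/u$ with probability $\pi$. The first two inequalities in~\eqref{eq:four} give the bounds on $Z_i$, and the last two give
\begin{align*}
\E\big[w_iL_i(\y)^2\big]&=f_i^2\Big((1-\pi)T_i(0)R^2+\pi T_i(f_i)(R-z)^2\Big)\\
&\le\Big((1-u)T_i(0)+uT_i(f_i)\Big)f_i^2K\ \le\ T_i(x_i^b)\,H(Y_i,x_i^s).
\end{align*}

By~\eqref{eq:moments}, the term $j=i$ of $\Phi_i$ does not increase in expectation. The terms with $j<i$ do not change. For $j>i$, write $\xi=x_{ij}$ and $U'=U_j-\xi\ge0$. The decision replaces $H(Y_j,U_j)$ by $H(Y_j+Z_i\xi,U')$, and
\begin{align*}
\E\,H(Y_j+Z_i\xi,U')&\le Y_j^2+2Y_j\xi+\rho\xi^2+2\rho(Y_j+\xi)U'+\rho (U')^2\\
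&=H(Y_j,U_j)-2(\rho-1)Y_j\xi\ \le\ H(Y_j,U_j).
\end{align*}
Therefore, $\E\Phi_{i+1}\le\Phi_i$, and one of the at most two possible decisions gives $\Phi_{i+1}\le\Phi_i$. We make that decision.

At the end, $Q_{\w}(\y)\le\rho\Js(\x)$. Every $B$-equilibrium $\hat\x$ satisfies $T_i(\hat x_i^b)\le w_i$ for all $i$. Hence, Proposition~\ref{pr:frozen} yields $\Js(\hat\x)\le Q_{\w}(\y)\le\rho\Js(\x)$.
\end{proof}

\begin{remark}
The proof is constructive. It converts any lane assignment into a set of bans using a number of arithmetic operations, comparisons and square roots that is polynomial in the number of exits.
\end{remark}

\subsection{Sharpness of the Bound}

Theorem~\ref{th:upper} charges every open exit as if its whole class cut in, which may look wasteful. We now show that selfish drivers can make this accounting exact in the limit. In our construction, a small overflow displaces the first permitted class, which displaces the next one, and so on. A ban does not interrupt the chain, because the overflow skips the lane of a banned class.

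\begin{theorem}\label{th:lower}
For every $\eta>0$, there is a diverge, with sufficiently many exits and with all $\gamma_{ij}>1$, in which every $B$-equilibrium for every $B\subseteq I$ has social cost at least $(\rho-\eta)\Jo$. Consequently, the supremum of $1-\Jo/\Jb$ over all numbers of exits, sets $N_i$, demands and coefficients equals $\Delta_*$.
\end{theorem}

\begin{proof}
Let $u$ maximize $\Delta$, and let $e=u/\sigma(u)=0.43\ldots$. Fix an integer $m\ge1$ and $0<\epsilon<1$. The exits are $0,1,\dots,m+1$, with the following data:
\[
\begin{array}{c|cccc}
\text{exit} & f_i & C_i^t & C_i^c & N_i\\ \hline
0 & 2 & m & 1 & \{1,\dots,m\}\\
1\le i\le m & 1 & 1 & e/(1-e) & \{i+1,\dots,m+1\}\\
m+1 & 0 & \epsilon & 1 & \emptyset
\end{array}
\]
Choose $\gamma_{ij}>1$ so that $g_{i,m+1}=1/e$ for $1\le i\le m$, and $g_{ij}=\epsilon^{\,m+1-(j-i)}$ for $0\le i<j\le m$. Note that $T_i(1)=1/(1-e)<2$ for $1\le i\le m$.

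We first bound the optimum. Let each class $1,\dots,m$ send a flow $u$ to lane $m+1$ and keep the rest steadfast. As $\epsilon\to0$, each of these classes contributes
\[
T_i(u)(1-u)^2+\frac{u^2}e=(1-u)^3+\frac{u(1-u)^2}{1-e}+\frac{u^2}{e}=\frac1\rho
\]
to the social cost, by~\eqref{eq:Delta} and the equality case of~\eqref{eq:cs}. Placing class $0$ on lane $1$ adds at most $2\big((3-u)^2-(1-u)^2\big)\le16$ in the limit. Thus,
\begin{equation}\label{eq:optbound}
\limsup_{\epsilon\to0}\Jo\le m/\rho+16 .
\end{equation}

Next, fix $B$, and take any sequence of $B$-equilibria with $\epsilon\to0$ that converges to a flow $\x$. We claim that the limiting social cost is at least $m$. If $0\in B$, the cost is at least $4m$, so assume that $0\notin B$. In the limit, every option on a lane $j\le m$ costs $\ell_j=T_j(x_j^b)L_j(\x)$, and the option of class $i$ on lane $m+1$ costs $x_{i,m+1}/e$. By continuity, the classes outside $B$ use only options that are cheapest for these costs. The limit also has the following property:
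\begin{equation}\label{eq:noskip}
\text{if } 0\le i<j<k\le m,\ \ j\notin B\ \text{ and }\ x_j^s>0,\quad\text{then } x_{ik}=0 .
\end{equation}
Indeed, otherwise $\tilde x_{ik}>0$ and $\tilde x_j^s>0$ for all late terms $\tilde\x$ of the sequence. The equilibrium conditions of classes $i$ and $j$ then give
\[
J_k^s(\tilde\x)+g_{ik}\tilde x_{ik}\le J_j^s(\tilde\x)+g_{ij}\tilde x_{ij}\le J_k^s(\tilde\x)+g_{jk}\tilde x_{jk}+g_{ij}\tilde x_{ij}.
\]
Since $g_{ij},g_{jk}\le\epsilon g_{ik}$, we obtain $\tilde x_{ik}\le3\epsilon$, which contradicts $x_{ik}>0$.

Let $\mu=\min_{1\le j\le m}\ell_j$, and suppose that $\mu<1$. Let $A$ be the set of lanes in $\{1,\dots,m\}$ that attain this minimum. A banned class $j\in\{1,\dots,m\}$ has $\ell_j\ge1$, so $A\cap B=\emptyset$. Every class in $A\cup\{0\}$ has an option of cost $\mu$, and hence uses only options of cost at most $\mu$. This has two consequences.
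\begin{itemize}
\item Class $0$ keeps at most $\mu/m<1$ on lane $0$, so it puts more than $1$ on the lanes in $A$.
\item A class $i\in A$ sends at most $e\mu<e$ to lane $m+1$, so it puts more than $1-e$ on the lanes in $A$.
\end{itemize}
The last class in $A$ can use no lane of $A$ except its own, so it has positive steadfast flow. Let $j$ be the first class in $A$ with $x_j^s>0$, and let $A'=\{i\in A:i<j\}$. By~\eqref{eq:noskip}, the classes in $A'\cup\{0\}$ put more than $1+|A'|(1-e)$ on the lanes in $A'\cup\{j\}$. On the other hand, each $i\in A'$ has $x_i^b=1$, so $L_i=\mu/T_i(1)<1-e$. Also, $L_j\le\mu<1$. This is a contradiction, and therefore $\mu\ge1$.

Now consider a class $i\in\{1,\dots,m\}$. All of its vehicles pay the same cost. If the class uses a lane in $\{1,\dots,m\}$, this cost is at least $\mu\ge1$. Otherwise, $x_{i,m+1}=1$ and the cost is $1/e>1$. This proves the claim.

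The feasible flows form a compact set that does not depend on $\epsilon$, and there are finitely many sets $B$. Hence, the least social cost over all $B$ and all $B$-equilibria has lower limit at least $m$ as $\epsilon\to0$. In view of~\eqref{eq:optbound}, it remains to take $m$ large and then $\epsilon$ small. The last statement follows by combining this with Theorem~\ref{th:upper}.
\end{proof}

\section{Mixed Autonomy at Two-Exit Diverges}\label{sec:mixed}

We now return to the model of~\cite{MLH18}, where the gain over bans is much smaller and can be found for every $\alpha$. The role of $\Delta$ is played by
\begin{equation}\label{eq:delta}
\delta(u)=u(1-u)(1-\sqrt u)^2=1-(1-u)^2-\sigma(u)^2 .
\end{equation}
With $s=\sqrt u$, we have $\delta=s^2(1-s)^3(1+s)$, whose derivative on $(0,1)$ has the sign of $1-s-3s^2$. Thus, $\delta$ increases on $[0,u_*]$ and decreases on $[u_*,1]$, where
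\[
u_*=\frac{7-\sqrt{13}}{18}=0.18858\ldots,\qquad \delta(u_*)=0.04897\ldots.
\]

Label the exits so that $C_1^tf_1\ge C_2^tf_2$. Then $f_1>0$, and by Remark~\ref{rem:scale} we may assume that $f_1=1$. Write
\[
T=T_1,\qquad h=\gamma_1C_2^t,\qquad p=C_2^tf_2,\qquad q=pf_2,\qquad \ell(u)=T(u)(1-u).
\]
The flow with $x_1^b=u$ and $x_2^b=0$ has $J_1^s=\ell(u)$, $J_1^b=hu+p$, and social cost
\[
S(u)=T(u)(1-u)^2+hu^2+2pu+q .
\]

If $T(0)=p$, the flow without bypassing is an $\emptyset$-equilibrium. Proposition~\ref{pr:frozen} with $w_i=C_i^t$ then gives $S(0)\le Q_{\w}(\x)\le\Js(\x)$ for every feasible $\x$, so a full ban is optimal.

Suppose instead that $T(0)>p$. The concave function $\ell(u)-hu-p$ is positive at $0$ and negative at $1$. It has a unique zero $e\in(0,1)$, and it is positive before $e$ and negative after $e$. The flow with $x_1^b=e$ and $x_2^b=0$ is therefore the unique $\{2\}$-equilibrium. It is also an $\emptyset$-equilibrium, because $J_2^s\le J_1^b=J_1^s\le J_2^b$ at this flow. Using $\ell(e)=he+p$, we find
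\begin{equation}\label{eq:ends}
S(0)=\ell(0)+q,\qquad S(e)=\ell(e)+pe+q .
\end{equation}

\begin{proposition}\label{pr:two}
Suppose that $T(0)>p$, and let $M=\min\{S(0),S(e)\}$. For every feasible flow $\x$, with $u=x_1^b$, the following hold.
\begin{itemize}
\item[(a)] $\Js(\x)\ge S(\min\{u,e\})\ge(1-\delta(u))M$.
\item[(b)] If $u\ge e$ or $J_1^s(\x)\le J_1^b(\x)$, then $\Js(\x)\ge M$.
\end{itemize}
Moreover, $\Jb=M$.
\end{proposition}

\begin{proof}
If $u\ge e$, apply Proposition~\ref{pr:frozen} to the $\emptyset$-equilibrium above with $\w=(T(e),C_2^t)$. This gives $\Js(\x)\ge Q_{\w}(\x)\ge S(e)\ge M$, which proves both parts. Assume from now on that $u<e$, and let $v=x_2^b$. Note that
\begin{equation}\label{eq:gap}
\ell(u)-g_{12}u\ \ge\ p+C_2^tu .
\end{equation}

For (a), we drop the nonnegative terms of~\eqref{eq:soc} that contain $C_2^c$ or $g_{21}$, and obtain
\begin{align*}
\Js(\x)&\ge T(u)(1-u+v)^2+C_2^t(f_2+u-v)^2+g_{12}u^2\\
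&\ge S(u)+2v\left(\ell(u)-p-C_2^tu\right)\ \ge\ S(u).
\end{align*}
Let $k=M-p-q$. Since $\ell(0)\ge p$ and $\ell(e)\ge p$,~\eqref{eq:ends} shows that $k\ge0$. It also gives $T(0)\ge p+k$ and $\ell(e)\ge k+p(1-e)$. As $\ell(e)=T(e)(1-e)=he+p$, the latter inequality implies
\[
T(e)\ge p+\frac{k}{1-e},\qquad h\ge\frac ke-p .
\]
Interpolating between $0$ and $e$, we get
\[
T(u)\ge\left(1-\frac ue\right)T(0)+\frac ue\,T(e)\ge p+k\left(1+\frac u{1-e}\right).
\]
We substitute these bounds in $S(u)$ and use~\eqref{eq:cs} and~\eqref{eq:delta}:
\begin{align*}
S(u)&\ge p+q+k\left((1-u)^2+\frac{u(1-u)^2}{1-e}+\frac{u^2}e\right)\\
&\ge p+q+k\,(1-\delta(u))\ \ge\ (1-\delta(u))M .
\end{align*}

For (b), suppose that $J_1^b\ge J_1^s$. Since $J_1^s=T(u)(1-u+v)\ge\ell(u)$, class $1$ pays at least $\ell(u)$ in total. The options of class $2$ cost $J_2^s=J_1^b-g_{12}u$ and $J_2^b\ge J_1^s$. By~\eqref{eq:gap}, both are at least $p+C_2^tu$, so class $2$ pays at least $q+pu$ in total. Thus, $\Js(\x)\ge\ell(u)+pu+q$. The right side is concave in $u$, and by~\eqref{eq:ends} it is at least $M$ at $0$ and at $e$. This proves (b).

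Finally, the choices $B=\{1,2\}$ and $B=\{2\}$ show that $\Jb\le M$. Conversely, every $B$-equilibrium has $u=0$, $u=1$ or $J_1^s=J_1^b$. Its cost is at least $M$, by (a) in the first case and by (b) in the other two.
\end{proof}

Proposition~\ref{pr:two} assumes nothing about the behavior of class $2$. It therefore also covers policies in which autonomous vehicles disturb lane $2$ on purpose in order to deter class $1$ from bypassing.

\begin{theorem}\label{th:two}
Let $0<\alpha\le1$, and let $G$ range over all two-exit diverges. Then
\begin{align}
\max_G\left(1-\frac{J_\alpha}{\Jb}\right)&=\delta\big(\max\{1-\alpha,\,u_*\}\big),\label{eq:main1}\\
\max_G\left(1-\frac{J_\alpha^+}{\Jb}\right)&=\delta\big(\min\{\alpha,\,u_*\}\big).\label{eq:main2}
\end{align}
In particular, $\Jo\ge(1-\delta(u_*))\Jb>0.951\,\Jb$ at every two-exit diverge, and the constant $\delta(u_*)$ is sharp.
\end{theorem}

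\begin{proof}
If $T(0)=p$, a full ban is optimal and there is no gain. Otherwise, let $\x$ be a $(B,\alpha)$-equilibrium with $\Js(\x)<\Jb$, and let $u=x_1^b$. By Proposition~\ref{pr:two}(a), its gain $1-\Js(\x)/\Jb$ is at most $\delta(u)$.
\begin{itemize}
\item Case A: $1\notin B$. By Proposition~\ref{pr:two}(b), bypassing is strictly cheaper for class $1$. Hence, $u\ge1-\alpha$, and the gain is at most the right side of~\eqref{eq:main1}.
\item Case B: $1\in B$. Then $u\le\alpha$, and the gain is at most the right side of~\eqref{eq:main2}.
\end{itemize}
The right side of~\eqref{eq:main1} never exceeds that of~\eqref{eq:main2}. This is clear for $\alpha\ge u_*$. For $\alpha<u_*$, it is the inequality $\delta(1-\alpha)\le\delta(\alpha)$, which follows from~\eqref{eq:delta} because $\alpha<1/2$. Both upper bounds follow.

To attain them, fix $u\in(0,1)$, let $e=u/\sigma(u)$, and take
\[
f_1=1,\quad f_2=0,\quad C_1^t=C_2^t=1,\quad C_1^c=\frac1{1-e},\quad\gamma_1=\frac1e,
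\]
with any $C_2^c$ and $\gamma_2$. Here $p=q=0$ and $\ell(e)=he=1$, so $e$ is the equilibrium bypassing flow, and $\Jb=S(0)=S(e)=1$. By the equality case of~\eqref{eq:cs}, $S(u)=1-\delta(u)$. Since $u<e$, bypassing is the cheaper option at the flow with $x_1^b=u$. This flow is therefore an $(\emptyset,\alpha)$-equilibrium if $u\ge1-\alpha$. It is an $(I,\alpha)$-equilibrium if $u\le\alpha$. Choosing $u=\max\{1-\alpha,u_*\}$ and $u=\min\{\alpha,u_*\}$, respectively, completes the proof.
\end{proof}

The two formulas behave very differently at low penetration. We have
\[
\delta(u)=\frac{u(1-u)^3}{(1+\sqrt u)^2}\le\frac{(1-u)^3}{4},
\]
so~\eqref{eq:main1} is at most $\alpha^3/4$. It reaches its maximum only at $\alpha=1-u_*\approx81\%$. In contrast,~\eqref{eq:main2} is asymptotic to $\alpha$ as $\alpha\to0$, and it reaches the same maximum at $\alpha=u_*\approx19\%$.

\begin{example}
Consider the calibrated diverge of~\cite{MLH18}, with $C_i^t=C_i^c=1$ and $\gamma_i=2.7$, and the demand $f_1=0.65$, $f_2=0.35$ used in its study of mixed autonomy. In these units,
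\[
S(u)=0.545-0.1775u+2.4u^2+u^3,
\]
and the equilibrium bypassing flow is the positive root $e\approx0.0954$ of $e^2+3.05e=0.3$. The unregulated equilibrium costs about $0.5508$, and a ban costs $0.545$. The optimum has $u\approx0.0362$ and costs about $0.5418$, so full control gains about $0.6\%$ over the ban. Since $0.15f_1>e$, Proposition~\ref{pr:two}(b) shows that commands alone cannot beat the ban for any $\alpha\le0.85$. On the other hand, a ban from which about $5.6\%$ of class $1$ is exempted attains the optimum.
\end{example}

\begin{remark}
The upper bounds in Theorems~\ref{th:upper} and~\ref{th:two} remain valid, with the same proofs, when each $T_i$ is positive, continuous, nondecreasing and concave. Without concavity, the ratio $\Jb/\Jo$ is unbounded already for three exits. To see this, take $0<\epsilon<1$, demands $(\epsilon,1,0)$, $N_1=\{2\}$, $N_2=\{3\}$, all $g_{ij}=0$, $T_1\equiv4/\epsilon^2$ and $T_3\equiv\epsilon/4$. Let $T_2$ equal $1$ on $[0,1-\epsilon]$ and then increase continuously to $T_2(1)=4/\epsilon^2$. The flow with $x_1^b=\epsilon$ and $x_2^b=1-\epsilon$ costs at most $4\epsilon^2+\epsilon/4$. However, every $B$-equilibrium costs at least $1$. This is clear if $2\in B$ or $x_1^s\ge\epsilon/2$. Otherwise, $L_2>\epsilon/2$, so lane $2$ is more expensive than lane $3$ and all of class $2$ bypasses, which gives $T_2(1)L_2^2\ge1$.
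\end{remark}

\section{Conclusion}\label{sec:concl}

We compared commanded lane choices with bans on bypassing that are obeyed and chosen for the given demand. For two exits, we found the exact worst-case gain from commands at every penetration rate, and showed that it never exceeds $4.90\%$. For arbitrarily many exits, we showed that the supremum of the gain under full control is $19.004\ldots\%$.

The construction for the second constant lets vehicles cut across many lanes, and it uses the fact that a ban applies to a whole exit. If bypassing is confined to adjacent lanes, or if each ordered pair of lanes can be banned separately, our results place the worst-case gain between $\delta(u_*)$ and $\Delta_*$, but they do not determine it. We also leave open the case in which one set of bans must serve a demand that varies over time.

\begin{thebibliography}{99}

\bibitem{CDR06} R.~Cole, Y.~Dodis and T.~Roughgarden. How much can taxes help selfish routing? \emph{Journal of Computer and System Sciences}, 72, 2006.

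\bibitem{DS69} S.~C. Dafermos and F.~T. Sparrow. The traffic assignment problem for a general network. \emph{Journal of Research of the National Bureau of Standards}, 73B, 1969.

\bibitem{HS66} P.~Hartman and G.~Stampacchia. On some non-linear elliptic differential-functional equations. \emph{Acta Mathematica}, 115, 1966.

\bibitem{KM22} M.~Kolarich and N.~Mehr. Stackelberg routing of autonomous cars in mixed-autonomy traffic networks. arXiv:2204.10457, 2022.

\bibitem{LMH19} R.~Li, N.~Mehr and R.~Horowitz. An extended game-theoretic model for aggregate lane choice behavior of vehicles at traffic diverges with a bifurcating lane. arXiv:1904.08358, 2019.

\bibitem{MLH18} N.~Mehr, R.~Li and R.~Horowitz. A game theoretic macroscopic model of bypassing at traffic diverges with applications to mixed autonomy networks. arXiv:1809.02762, 2018.

\bibitem{MLH21} N.~Mehr, R.~Li and R.~Horowitz. A game theoretic macroscopic model of lane choices at traffic diverges with applications to mixed-autonomy networks. \emph{Transportation Research Part B: Methodological}, 2021.

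\bibitem{P07} G.~Perakis. The ``price of anarchy'' under nonlinear and asymmetric costs. \emph{Mathematics of Operations Research}, 32, 2007.

\bibitem{Ra88} P.~Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. \emph{Journal of Computer and System Sciences}, 37, 1988.

\bibitem{RT87} P.~Raghavan and C.~D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. \emph{Combinatorica}, 7, 1987.

\bibitem{R04} T.~Roughgarden. Stackelberg scheduling strategies. \emph{SIAM Journal on Computing}, 33, 2004.

\bibitem{R06} T.~Roughgarden. On the severity of Braess's paradox: designing networks for selfish users is hard. \emph{Journal of Computer and System Sciences}, 72, 2006.

\bibitem{RT02} T.~Roughgarden and \'E.~Tardos. How bad is selfish routing? \emph{Journal of the ACM}, 49, 2002.

\bibitem{SW09} Y.~Sharma and D.~P. Williamson. Stackelberg thresholds in network routing games or the value of altruism. \emph{Games and Economic Behavior}, 67, 2009.

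\bibitem{WHL26} K.~Wang, H.~He and R.~Li. When altruism meets autonomy: managing bottleneck congestion with strategic autonomous vehicles. arXiv:2604.21941, 2026.

\bibitem{W52} J.~G. Wardrop. Some theoretical aspects of road traffic research. \emph{Proceedings of the Institution of Civil Engineers, Part II}, 1, 1952.

\end{thebibliography}

\end{document}
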